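# Generic Uniqueness of Equilibrium Allocations in a Closed Economy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Simple Closed Model of Deshpande and Sohoni, labor classes of sizes $Y$ produce goods through a technology matrix $T$ and spend their wages according to linear utilities $U$. Their main theorem asserts that an equilibrium exists. This paper determines which technologies make the equilibrium allocation generically unique.

For every nonnegative $T$ without zero rows or columns, and all positive $(Y,U)$ outside an algebraic hypersurface, we show that the number of equilibrium allocations is odd. This number is always one if and only if $T$ is *near-Ricardian*: after proportional rows and columns are merged, deleting one row or column leaves at most one nonzero entry in each row and column. Every other technology has at least three equilibrium allocations on an open set of economies. For a nonsingular square $T$, the same criterion holds at almost every fixed labor force that can be fully employed.

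## 1 Introduction

A model that explains wages by consumer preferences should predict what each class receives once the preferences are known. In a closed economy, this is not automatic. A class may favor goods that use its own labor intensively. A rise in its wage then raises the demand for its work, and several distributions of income may each sustain themselves.

This paper asks which technologies rule this out. We work in the Simple Closed Model (SCM) of Deshpande and Sohoni [4], where $m$ labor classes make $n$ goods in fixed proportions and buy them in a linear Fisher market. Theorem 3.3 of [4] obtains an equilibrium from the Arrow-Debreu theorem. That paper then studies equilibria locally, and notes that several may lie over one utility matrix. When they do, the payoffs of its consumer choice game are not determined by the strategies.

We strengthen existence to a classification (Theorem 4.7). For any technology and generic positive $(Y,U)$, the number of equilibrium allocations is odd. Up to merging proportional rows and columns, exactly two families of technologies force this number to be one:

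- **One mobile class.** One class may work on any number of goods. Each other class works on a single good, and no two of them share a good.
- **One team good.** One good may require any number of classes. Each other good requires a single class.

Every other technology has at least three equilibrium allocations on an open set of economies.

The closest uniqueness results concern Ricardian production, where each good uses one kind of labor. The SCM is then a linear exchange market in labor, whose equilibrium utilities are unique by a theorem of Gale [7], with no genericity assumption. Scarf and Wilson [17] prove uniqueness in the Ricardo model with gross-substitute demand. For general production, Kehoe [15] gives conditions through an index theorem, and argues that the only interpretable ones are a representative consumer or an input-output supply side. See [18] for a recent survey. For linear utilities, our two families allow several complementary primary factors and arbitrary differences in taste, and we prove that they cannot be enlarged.

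Generic finiteness and oddness go back to Debreu [3], Dierker [5] and, with production, Kehoe [14]. Those theorems use smooth demand and isolated equilibrium prices. Here demand is set-valued, and equilibrium wages can form a continuum on an open set of economies. Garg and Vazirani [9] prove oddness for nondegenerate markets with separable piecewise-linear production. They also show that their complementarity method cannot cover production in fixed proportions, for which computing equilibria is FIXP-hard in general [8]. We therefore prove the index formula that we need.

Several of our tools are classical. We use the Eisenberg-Gale program [6], a fixed point in welfare weights as in Negishi [16], and a parametrization of equilibria in the spirit of Balasko [1]. The first family above is a fixed-proportions form of the specific-factors model [13]. Our construction of multiple equilibria uses Jones's magnification effect [12]. The feedback from factor owners' tastes to their incomes is familiar in two-sector trade theory [11].

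Section 2 describes the model as a fixed-point problem. Section 3 counts its equilibrium allocations, with the longer proofs deferred to Appendix A. Section 4 proves the classification. Section 5 fixes the labor force and revisits the soap market of [4], and Section 6 concludes.

## 2 The SCM model

### 2.1 Notation and assumptions

An economy is a triple $(T,Y,U)$.

- $T\ge0$ is an $m\times n$ matrix with no zero row or column. A unit of good $j$ requires $T_{ij}$ units of the labor of class $i$. We make no genericity assumption on $T$.
- $Y\in\mathbb R^m_{>0}$ lists the available labor. The feasible production plans form the polytope $\Pi=\{q\ge0:Tq\le Y\}$.
- $U\ge0$ is an $m\times n$ matrix with no zero row. Class $i$ values a bundle $x_i$ at $u_i\cdot x_i$.

Wages form a row vector $w$, and $X=(x_{ij})$ is the allocation. Throughout, $p=wT$ and $q=\sum_i x_i$. We write $T_{IJ}$ for the submatrix on rows $I$ and columns $J$.

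We call $Y$ *nondegenerate* if $Y_I$ lies outside the column space of every $T_{IJ}$ of rank less than $|I|$. This excludes finitely many proper subspaces. It implies that the rows of $T$ that are tight at a plan $q\in\Pi$ are linearly independent on the support of $q$.

### 2.2 Production and consumption at given budgets

Let $\Delta$ be the unit simplex in $\mathbb R^m$. Given budgets $W\in\Delta$, a pair $(w,X)\ge0$ is an *outcome* if, for some $\beta\in\mathbb R^m_{\ge0}$:

- **(O1)** $Tq\le Y$, with equality in row $k$ if $w_k>0$;
- **(O2)** $p_j\ge\beta_iu_{ij}$, with equality if $x_{ij}>0$;
- **(O3)** $p\cdot x_i=W_i$ for every $i$.

These conditions give $wY=p\cdot q=1$ and $\beta_i\,u_i\cdot x_i=W_i$. If $W_i>0$, then $\beta_i>0$ and $1/\beta_i$ is the bang per buck of class $i$.

**Lemma 2.1.** *Outcomes exist for every $W$. As a correspondence of $(Y,U,W)$, they are locally bounded and have a closed graph. If $Y$ is nondegenerate, all outcomes at $W$ have the same wages, and their allocations form a convex set.*

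*Proof.* Give nothing to the classes with $W_i=0$, and set $\beta_i=0$ for them. Maximize $\sum_{W_i>0}W_i\log(u_i\cdot x_i)$ subject to $X\ge0$ and $Tq\le Y$. With multipliers $w$ and $\beta_i=W_i/(u_i\cdot x_i)$, the optimality conditions give (O1)–(O3). These conditions are closed, and they bound $w$, $X$ and $\beta$ locally uniformly.

Let $(w,X)$ and $(w',X')$ be outcomes at $W$. Then
$$1=w'Y\ \ge\ p'\cdot q\ \ge\sum_{W_i>0}\beta_i'\,u_i\cdot x_i=\sum_{W_i>0}W_i\frac{\beta_i'}{\beta_i}.$$
Add the symmetric inequality and use $z+1/z\ge2$. This gives $\beta_i=\beta_i'$ whenever $W_i>0$, and equality throughout.

Hence $w'$ is supported on the rows tight at $q$. Also $p'_j=p_j$ whenever $x_{ij}>0$: both equal $\beta_iu_{ij}$ if $W_i>0$, and both vanish otherwise. Nondegeneracy gives $w=w'$. Finally, we may always take $\beta_i=0$ when $W_i=0$. With $w$ and $\beta$ thus fixed, the conditions on $X$ are linear. ∎

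### 2.3 Equilibria as fixed points

**Definition 2.2.** An *SM equilibrium* is an outcome with $W_i=w_iY_i$ for all $i$. Its matrix $X$ is an *equilibrium allocation*.

This is the definition of [4], with the wage bill scaled to one and unproduced goods priced at cost. Neither convention changes the set of equilibrium allocations.

For nondegenerate $Y$, define $\Psi:\Delta\to\Delta$ by $\Psi(W)_i=w_iY_i$, where $w$ is the wage vector of the outcomes at $W$. By Lemma 2.1, $\Psi$ is jointly continuous in $(Y,U,W)$. Its fixed points are the equilibrium incomes.

**Proposition 2.3.** *Every economy has an SM equilibrium.*

*Proof.* For nondegenerate $Y$, apply Brouwer's theorem to $\Psi$. Otherwise, approximate $Y$ by nondegenerate vectors and pass to a limit by Lemma 2.1. ∎

If $U>0$, every outcome has $p>0$, and $x_i\ne0$ exactly when $W_i>0$.

## 3 The number of SM equilibria

Two examples show what can be counted. If $T=Y=(1,1)^{\mathsf T}$, every division of the single good is an equilibrium allocation. So some economies must be excluded.

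If $T$ is the $2\times2$ identity, $U>0$ and $u_{11}u_{22}>u_{12}u_{21}$, each class consumes its own product at any wages with
$$u_{21}/u_{22}\le w_1/w_2\le u_{11}/u_{12}.$$
This continuum persists under perturbation of $(Y,U)$. We therefore count allocations.

### 3.1 Combinatorial data and regular economies

Let $U>0$ and let $(w,X)$ be an equilibrium. As in [4], let $F$ be the support of $X$, let $I$ be the set of classes with positive wages, and let $J$ be the set of goods produced. The set $F$ determines $I$ and $J$.

For $k,i\in I$, let $c_{ki}=\sum_jT_{kj}x_{ij}$ be the labor of $k$ contained in the consumption of $i$. The budget equations read
$$w_i\sum_{l\in I}c_{il}=\sum_{k\in I}w_kc_{ki}\qquad(i\in I).\tag{1}$$
Thus $(w_kc_{ki})$ is a circulation. The digraph with arcs $\{k\to i:c_{ki}>0\}$ is therefore a disjoint union of strongly connected components. We call them *blocs*, and they depend only on $F$. The buyers of a good in $J$ and its producers in $I$ all lie in one bloc.

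Now fix such a support $F$ and take any $x\in\mathbb R^F_{>0}$. On each bloc, (1) is the stationarity equation of an irreducible continuous-time Markov chain. Its solutions are therefore spanned by vectors $\omega^a(x)$, one for each bloc $a$, that are positive on $a$, zero elsewhere, and of coordinate sum one. These are smooth rational functions of $x$. Put $\omega=\sum_a\omega^a$, and define
$$\Phi_F:\mathbb R^F_{>0}\times\mathbb R^I_{>0}\to\mathbb R^I\times\mathbb R^F,\qquad 
\Phi_F(x,\beta)=\Big((Tq)_I,\ \big((\omega(x)T)_j/\beta_i\big)_{(i,j)\in F}\Big).$$
After rescaling $w$ and $\beta$ on each bloc, every equilibrium with support $F$ gives a preimage of $(Y_I,U_F)$.

An equilibrium is *strict* if $(Tq)_k<Y_k$ for all $k\notin I$, and $p_j>\beta_iu_{ij}$ for all $i\in I$ and $(i,j)\notin F$.

**Definition 3.1.** A positive pair $(Y,U)$ is *regular* if:

1. $Y$ is nondegenerate;
2. $(Y_I,U_F)$ is a regular value of every $\Phi_F$;
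3. every equilibrium allocation belongs to some strict equilibrium.

**Proposition 3.2.** *A regular pair has finitely many equilibrium allocations. There is a nonzero polynomial $f_T$, with coefficients in the field generated by the entries of $T$, such that every positive pair with $f_T(Y,U)\ne0$ is regular.*

*Proof.* See Appendix A.1. ∎

In particular, the standing assumption of [4], that the entries of $T,Y,U$ satisfy no algebraic relation, implies regularity.

### 3.2 The index of an allocation

Fix a strict equilibrium of a regular pair, with incomes $W_i=w_iY_i$. For a change of wages $\delta\in\mathbb R^I$, write
$$\hat w_i(\delta)=\delta_i/w_i,\qquad \hat p_j(\delta)=(\delta T)_j/p_j .$$
Let $L$ be the space of those $\delta$ for which, for each $i\in I$, the number $\hat p_j(\delta)$ is the same for all goods $j$ bought by $i$. Call this number $\hat\beta_i(\delta)$. Define two bilinear forms on $L$:
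$$H(\varepsilon,\delta)=\sum_{i\in I}W_i\hat\beta_i(\varepsilon)\hat\beta_i(\delta),\qquad
Q(\varepsilon,\delta)=\sum_{i\in I}W_i\hat\beta_i(\varepsilon)\big(\hat\beta_i(\delta)-\hat w_i(\delta)\big).$$
The form $H$ is positive definite. Indeed, $\hat\beta(\delta)=0$ gives $\delta T_{IJ}=0$, and so $\delta=0$ by nondegeneracy.

Let $\theta_a(\delta)=\sum_{k\in a}\delta_kY_k$. A bloc consumes exactly its own labor, so
$$\sum_{i\in a}W_i\hat\beta_i(\delta)=\theta_a(\delta)\qquad(\delta\in L).\tag{2}$$
Let $N\subseteq L$ be spanned by the restrictions of $w$ to the blocs. For the restriction to $a$, both $\hat\beta$ and $\hat w$ are the indicator of $a$. Together with (2), this shows that $Q$ vanishes when either argument lies in $N$.

Thus $Q$ is a form on $L/N$. Let $\sigma$ be the sign of its determinant, which does not depend on the basis. An empty determinant equals $1$.

We use the fixed-point index for continuous maps of a simplex [10]. It assigns an integer to the set of fixed points in a relatively open set $O$ whose boundary contains none, and it has the following properties.

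- **(I1)** It is additive over disjoint sets, and the total index of a self-map is $1$.
- **(I2)** The index on $O$ is unchanged by sufficiently small uniform perturbations of the map.
- **(I3)** If $O$ is mapped into a face, the index equals that of the restriction to this face.
- **(I4)** At a fixed point in the relative interior where the map is smooth, with derivative $D$ and $\det(\mathrm{Id}-D)\ne0$, the index is the sign of this determinant.

For an equilibrium allocation $X$, let $K_X\subseteq\Delta$ be the set of income vectors of the equilibria with allocation $X$. It is compact by Lemma 2.1. It is convex because the equilibrium conditions are linear in $(w,\beta)$ for fixed $X$.

At a fixed point of $\Psi$, the outcome allocations form a finite convex set, so there is only one. The sets $K_X$ therefore partition the fixed points.

**Proposition 3.3.** *At a strict equilibrium $(w,X)$ of a regular pair, $\sigma\ne0$, and the index of $K_X$ equals $\sigma$.*

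*Proof.* See Appendix A.2. ∎

We call this number the *index of $X$*.

**Theorem 3.4.** *A regular pair has exactly $2\nu+1$ equilibrium allocations, where $\nu$ is the number with index $-1$.*

*Proof.* There are finitely many, each has index $\pm1$, and the indices sum to $1$ by (I1). ∎

## 4 Uniqueness of SM equilibrium

### 4.1 Near-Ricardian technologies

The *reduced form* of a nonnegative matrix is obtained by deleting its zero rows and columns, and keeping one member of each family of proportional rows or proportional columns.

**Definition 4.1.** A nonnegative matrix is *near-Ricardian* if deleting at most one row, or at most one column, from its reduced form leaves at most one nonzero entry in each row and column.

The two basic patterns are
$$\begin{bmatrix}*&*&*&*\\0&*&0&0\\0&0&*&0\\0&0&0&*\end{bmatrix}\ \text{(one mobile class)},\qquad
\begin{bmatrix}*&*&0&0\\ *&0&*&0\\ *&0&0&*\end{bmatrix}\ \text{(one team good)}.$$

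The property passes to submatrices. Indeed, up to scaling rows and columns, the reduced form of a submatrix is a submatrix of the reduced form. The next lemma is a converse.

**Lemma 4.2.** *If $T$ is not near-Ricardian, it has a nonsingular square submatrix of order at most four that is not near-Ricardian.*

*Proof.* Suppose it has none. We may assume that $T$ is reduced. Let $G$ be the bipartite graph of its nonzero entries.

A nonsingular matrix is its own reduced form. If it is near-Ricardian, deleting one vertex of its graph leaves maximum degree at most one. Hence:

> $(*)$ The graph of a nonsingular submatrix of order at most four contains neither a cycle nor two disjoint three-vertex paths.

In particular, every positive $2\times2$ submatrix is singular. Two rows or two columns with the same support would thus be proportional. So no two vertices of $G$ have the same neighborhood.

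Suppose rows $a,b$ and columns $x,y$ form a 4-cycle. Some column meets exactly one of $a,b$, and some row meets exactly one of $x,y$. After permuting and scaling, we obtain a submatrix
$$\begin{bmatrix}1&1&s\\1&1&0\\t&0&z\end{bmatrix},\qquad s,t>0 .$$
Its determinant is $-st$, contradicting $(*)$.

An induced 6-cycle gives a determinant with two nonzero terms of the same sign. An induced six-vertex path gives a determinant with one nonzero term. Both contradict $(*)$. Every longer induced cycle contains an induced six-vertex path. So $G$ is a forest with no six-vertex path.

A component with more than one edge is not a star, since the leaves of a star have equal neighborhoods. It therefore contains a four-vertex path. Two such components would give a nonsingular submatrix of order four that violates $(*)$.

So all components but at most one are single edges. The exceptional component has diameter at most four, and hence a vertex $v$ within distance two of all its vertices. The vertices at distance two from $v$ are leaves, and no two share a neighbor. Deleting $v$ leaves maximum degree at most one. Thus $T$ is near-Ricardian, a contradiction. ∎

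### 4.2 Near-Ricardian production gives a positive index

**Lemma 4.3.** *Let $A$ be a square matrix with nonpositive off-diagonal entries, whose row sums are all nonnegative or whose column sums are all nonnegative. Let $A'$ be a principal submatrix. Then $\det A'\ge0$. For every vector $y\ge0$, the bilinear form $A'$ restricted to $y^\perp$ also has nonnegative determinant.*

*Proof.* The matrix $A'$ inherits the hypotheses. For $s>0$, the matrix $A_s=A'+s\,\mathrm{Id}$ is strictly diagonally dominant with positive diagonal. It is thus a nonsingular M-matrix, so $\det A_s>0$ and $A_s^{-1}\ge0$ [2, Chapter 6]. For $y\ne0$, Cramer's rule shows that its determinant in an orthonormal basis of $y^\perp$ is
$$\det(A_s)\,y^{\mathsf T}A_s^{-1}y/|y|^2\ \ge\ 0.$$
Let $s\to0$. ∎

**Proposition 4.4.** *Let $X$ be an equilibrium allocation of a regular pair, with data $(I,J,F)$. If $T_{IJ}$ is near-Ricardian, then $X$ has index $+1$.*

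*Proof.* Take a strict equilibrium $(w,X)$. The spaces $L,N$ and the form $Q$ are direct sums over the blocs, so we may assume there is one bloc. By Proposition 3.3, it suffices to find a complement $L'$ of $\mathbb Rw$ in $L$ on which $\det Q\ge0$.

The matrix $T_{IJ}$ has independent rows and no zero column. Call a maximal family of its proportional columns a *sector*. The function $\hat p_j$ is the same for all goods in a sector $S$, and we denote it by $\hat p_S$. Let $P(S)=\sum_{j\in S}p_jq_j$.

Join each class to the sectors from which it buys, and call the connected components *groups*. For $\delta\in L$, all the $\hat\beta_i(\delta)$ and $\hat p_S(\delta)$ in a group $c$ have a common value $\gamma_c$. Conversely, $\delta\in L$ whenever $\hat p(\delta)$ is constant on each group. The map $\delta\mapsto\gamma$ is injective, and it sends $w$ to the all-ones vector.

Let $P_c$ be the revenue of the sectors in group $c$, which equals the income of its classes. If $\varepsilon\mapsto\gamma'$, then
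$$Q(\varepsilon,\delta)=\sum_c\gamma'_c\Big(P_c\gamma_c-\sum_{k\in c}\delta_kY_k\Big).\tag{3}$$

*Case 1: one mobile class $h$.* This includes the case where no deletion is needed. Each class $k\ne h$ works in exactly one sector $S_k$, and these sectors are distinct. The remaining sectors use only $h$.

Take $L'=\{\delta\in L:\delta_h=0\}$. When $\delta_h=0$, the value $\hat p$ vanishes on the remaining sectors, while each $\hat p_{S_k}$ can be set freely through $\delta_k$. So $L'$ corresponds to all $\gamma$ that vanish on the groups containing a remaining sector. Moreover,
$$\delta_kY_k=\sum_{j\in S_k}(\delta T)_jq_j=P(S_k)\,\hat p_{S_k}(\delta)\qquad(k\ne h).$$
By (3), the form $Q$ on $L'$ is a principal submatrix of $\operatorname{diag}(P_c)-E$. Here $E_{cd}$ is the sum of $P(S_k)$ over the classes $k\ne h$ in group $c$ whose sector lies in group $d$. Column $d$ of $E$ sums to at most $P_d$, so Lemma 4.3 applies.

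*Case 2: one team sector $S_0$.* Each other sector uses exactly one class, and each class has at most one such private sector. If the private sector of $k$ lies in group $d(k)$, then $\hat w_k(\delta)=\gamma_{d(k)}$, and so $\delta_kY_k=W_k\gamma_{d(k)}$.

Put $A=\operatorname{diag}(P_c)-E$, where now $E_{cd}$ is the sum of $W_k$ over the classes $k\in c$ with $d(k)=d$. The row sums of $A$ are nonnegative. Since the rows of $T_{IJ}$ are independent, at most one class lacks a private sector.

Suppose a class $h$ lacks one. There are then as many sectors as classes, so every $\gamma$ occurs. Define $L'$ by requiring $\gamma=0$ on the group of $h$. By (3), $Q$ on $L'$ is a principal submatrix of $A$, and Lemma 4.3 applies.

Suppose instead that every class has a private sector. Then $Q=\gamma'^{\mathsf T}A\gamma$. Let $0$ be the group of $S_0$, and let $\tau_k\ge0$ be the share of class $k$ in the cost of a good of $S_0$. The only constraint on $\gamma$ is
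$$\gamma_0=\sum_k\tau_k\gamma_{d(k)}.$$
Define $L'$ by $\gamma_0=0$. In the remaining coordinates, $L'=y^\perp$ with $y_c=\sum_{d(k)=c}\tau_k\ge0$. The last part of Lemma 4.3 applies. ∎

### 4.3 Other technologies give a negative index

Call $B=T_{IJ}$ a *feasible basis* for $Y$ if $B$ is square and nonsingular, $q_J=B^{-1}Y_I$ is positive, and $q$, extended by zeros, lies in $\Pi$. Write $R=B^{-1}$.

Given wages $w\in\mathbb R^I_{>0}$ and partitions $I=I_1\sqcup I_2$ and $J=J_1\sqcup J_2$ into nonempty sets, put
$$M_{cd}=\sum_{i\in I_c}\sum_{j\in J_d}p_jR_{ji}Y_i\qquad(c,d\in\{1,2\}).$$
Row $c$ of $M$ sums to the income of $I_c$, and column $d$ sums to the revenue of $J_d$. We call these data a *split* if
$$M_{12}=M_{21}<0 .$$
In a split, each camp $I_c$ can exactly afford the goods $J_c$. Its income falls when the prices of the other camp's goods rise in proportion.

Call $Y$ *generic* if it is nondegenerate and the following holds for every nonsingular submatrix $T_{IJ}$, with inverse $R$: the equality $R_{ji}Y_i=(RY_I)_j$ occurs only when row $j$ of $R$ is supported on $i$. This again excludes finitely many proper subspaces.

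**Lemma 4.5.** *If $Y$ is generic, every feasible basis that is not near-Ricardian has a split.*

*Proof.* Let $e_{ji}=R_{ji}Y_i/q_j$, the elasticity of output $j$ with respect to labor $i$. The identities $Bq_J=Y_I$ and $BR=\mathrm{Id}$ give
$$\sum_j\frac{B_{ij}q_j}{Y_i}=1,\qquad \sum_j\frac{B_{ij}q_j}{Y_i}\,e_{ji}=1.\tag{4}$$
Call a good *private* to class $i$ if its column in $B$ is supported on $i$.

*Case 1: some good $j$ that is not private has $B_{ij}>0$ and $e_{ji}>1$ for some $i$.* By (4), class $i$ also works on another good, so $Y_i>B_{ij}q_j$. Set $w_k=1$ for $k\ne i$, and
$$w_i=\frac{q_j\sum_{k\ne i}B_{kj}}{Y_i-B_{ij}q_j}>0 .$$
Then $w_iY_i=p_jq_j$. Take $I_1=\{i\}$ and $J_1=\{j\}$. Since $M_{11}=p_jq_je_{ji}$, we get
$$M_{12}=M_{21}=p_jq_j(1-e_{ji})<0.$$

*Case 2: there is no such pair.* Suppose class $i$ has no private good. Then $e_{ji}\le1$ whenever $B_{ij}>0$, and (4) forces equality. Pick such a $j$. By genericity, row $j$ of $R$ is supported on $i$. Row $j$ of $RB=\mathrm{Id}$ now shows that $i$ works only on $j$.

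Match each class with its private good if it has one, and otherwise with the only good on which it works. If two classes were matched with the same good, that good would not be private, and their rows would be proportional. So the matching is a bijection, and we use it to label the goods by classes.

Write $B=\Lambda+C$, where $\Lambda$ is the positive diagonal part. An entry $C_{ki}$ can be nonzero only if $k$ has a private good and $i$ does not. Hence $C\Lambda^{-1}C=0$, and
$$R=\Lambda^{-1}-\Lambda^{-1}C\Lambda^{-1}.$$

Since $B$ is not near-Ricardian, the nonzero entries of $C$ lie neither in one row nor in one column. There are therefore entries $C_{ki},C_{k'i'}>0$ with $k\ne k'$ and $i\ne i'$. All four indices are distinct. Take $I_1=J_1=\{i,k'\}$. Then
$$M_{12}=-\frac{Y_i}{\Lambda_{ii}}\sum_{l\in I_2}w_lC_{li},\qquad
M_{21}=-w_{k'}\sum_{l\in I_2}\frac{C_{k'l}Y_l}{\Lambda_{ll}} .$$
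Both are negative, because $k,i'\in I_2$. Set all wages other than $w_{k'}$ to one, and choose $w_{k'}>0$ to make the two expressions equal. ∎

**Proposition 4.6.** *Suppose $Y$ is nondegenerate and some feasible basis has a split. There is a utility matrix $U^*\ge0$ such that every regular pair sufficiently close to $(Y,U^*)$ has at least three equilibrium allocations.*

*Proof.* Extend $w$ by zeros, scale it so that $wY=1$, and put $W_i^\circ=w_iY_i$. Add the classes outside $I$ to camp 1. For $i$ in camp $c$, let $u^*_{ij}=p_j$ if $j\in J_c$, and $u^*_{ij}=0$ otherwise. Let $P_c=M_{1c}+M_{2c}>0$. This is both the revenue of $J_c$ and the income of camp $c$.

For $W\in\Delta$ near $W^\circ$, let $s_c$ be the total budget of camp $c$. Multiply the prices on $J_c$ by $s_c/P_c$ to get $p'_J$. Put $w'_I=p'_JR$, which is positive by continuity, and set the other wages to zero. For $i$ in camp $c$ and $j\in J_c$, put
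$$x_{ij}=q_jW_i/s_c,\qquad \beta_i=s_c/P_c,$$
and let all other $x_{ij}$ vanish. Conditions (O1)–(O3) hold.

Hence, near $W^\circ$, the map $\Psi$ is affine, fixes $W^\circ$, takes values in the face supported on $I$, and depends only on $s_1$. Camp 1 earns
$$s_1\frac{M_{11}}{P_1}+(1-s_1)\frac{M_{12}}{P_2},$$
whose slope in $s_1$ is
$$\mu=1-\frac{M_{21}}{P_1}-\frac{M_{12}}{P_2}>1 .$$
The derivative of $\Psi$ on that face has rank one and eigenvalue $\mu$. By (I3) and (I4), $W^\circ$ is an isolated fixed point of index $\operatorname{sign}(1-\mu)=-1$.

Choose a neighborhood $O$ of $W^\circ$ whose closure contains no other fixed point. By joint continuity and (I2), every nearby economy has index $-1$ on $O$ and no fixed point on its boundary. If that economy is regular, each connected set $K_X$ lies inside or outside $O$. So some allocation has index $-1$, and Theorem 3.4 gives at least three. ∎

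### 4.4 The classification

**Theorem 4.7.** *Let $T$ be any nonnegative matrix with no zero row or column. Every economy with technology $T$ has an SM equilibrium. For all positive $(Y,U)$ with $f_T(Y,U)\ne0$, the number of equilibrium allocations is finite and odd. Moreover:*

1. *If $T$ is near-Ricardian, this number is one.*
2. *If $T$ is not near-Ricardian, this number is at least three on a nonempty open set of positive pairs $(Y,U)$.*

*Proof.* Existence is Proposition 2.3. Oddness follows from Proposition 3.2 and Theorem 3.4.

If $T$ is near-Ricardian, so is every submatrix. By Proposition 4.4, no allocation has index $-1$, and Theorem 3.4 gives part 1.

Otherwise, take the submatrix $B=T_{IJ}$ of Lemma 4.2. It is a feasible basis whenever $B^{-1}Y_I>0$ and the other entries of $Y$ are large enough. Such vectors $Y$ include a nonempty open set, so one of them is generic. Lemma 4.5 and Proposition 4.6 apply to it. The positive pairs near $(Y,U^*)$ with $f_T\ne0$ form the required open set. ∎

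## 5 The consumer choice game

### 5.1 A fixed labor force

In the consumer choice game of [4], $T$ and $Y$ are fixed and each class reports its row of $U$. Payoffs are the true utilities of the resulting allocation. Call the game *determinate* if almost every positive report $U$ has exactly one equilibrium allocation.

**Theorem 5.1.** *Fix $T$. For every positive $Y$ outside a proper algebraic set, the following hold.*

1. *The game is determinate if, at every $q\in\Pi$, the submatrix of fully employed classes and produced goods is near-Ricardian.*
2. *If some feasible basis is not near-Ricardian, a nonempty open set of reports has at least three equilibrium allocations.*
3. *If $T$ is square and nonsingular and $T^{-1}Y>0$, the game is determinate if and only if $T$ is near-Ricardian.*
4. *If $T>0$, the game is determinate if and only if no feasible plan fully employs two classes.*

*Proof.* Take $Y$ generic and such that $f_T(Y,\cdot)$ is not the zero polynomial. The positive reports with $f_T(Y,U)\ne0$ are then open, dense and of full measure.

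Part 1 follows from Proposition 4.4 and Theorem 3.4. Part 2 follows from Lemma 4.5 and Proposition 4.6. In part 3, $T$ is itself a feasible basis, so parts 1 and 2 apply.

For part 4, a matrix with at most one row is near-Ricardian, which gives one direction. If two classes are fully employed at some plan, they are also fully employed at a vertex of $\Pi$. The submatrix of tight rows and produced goods at that vertex has independent columns, and it has independent rows by nondegeneracy. It is thus a positive feasible basis of order at least two, which is not near-Ricardian. ∎

### 5.2 Illustration

The two-class technology in Section 5 of [4] is triangular, and hence near-Ricardian. The soap technology in Section 6 of [4] is not near-Ricardian. We keep its $T$ and $Y$ and choose new utilities:
$$T=\begin{bmatrix}0.5&0&0\\0.5&2&0\\0.5&4&8\end{bmatrix},\qquad 
Y=\begin{bmatrix}5\\20\\100\end{bmatrix},\qquad 
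U=\begin{bmatrix}12&2&8\\12&48&8\\12&2&8\end{bmatrix}.$$
The following are all equilibria, with wages left unnormalized.

| Wages | Prices | Production | Class incomes | Income share of class 2 |
|---|---|---|---|---|
| $(23,0,1)$ | $(12,4,8)$ | $(10,\,0,\,95/8)$ | $(115,0,100)$ | $0$ |
| $(17,6,1)$ | $(12,16,8)$ | $(10,\,15/2,\,65/8)$ | $(85,120,100)$ | $24/61$ |
| $(1,22,1)$ | $(12,48,8)$ | $(10,\,15/2,\,65/8)$ | $(5,440,100)$ | $88/109$ |

In each row, class 2 buys all of good 2 that is produced. Goods 1 and 3, between which every class is indifferent, are divided in proportion to the remaining money. The middle row is a split, with $I_1=J_1=\{2\}$ and $M_{12}=M_{21}=-40$. The same preferences can thus give class 2 nothing, about 39%, or about 81% of the wage bill.

## 6 Conclusion

With linear utilities, preferences and class sizes generically determine the allocation exactly when the technology is near-Ricardian. This can be checked by inspecting $T$, and any failure is witnessed by at most four classes and four goods. For other technologies, a prediction about consumer choice must in general also say which equilibrium is selected.

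Some questions remain. For a fixed labor force, Theorem 5.1 is an exact criterion in the cases of parts 3 and 4, but in general it gives one sufficient and one necessary condition. We have not treated piecewise-linear utilities. We also do not know whether the unique allocation of a regular near-Ricardian economy can be computed in polynomial time.

**Keywords:** closed economy, wages, Fisher markets, uniqueness, fixed-point index, specific factors.

## Appendix A: Section 3 details

### A.1 Proof of Proposition 3.2

Each $\Phi_F$ is a smooth semialgebraic map between spaces of equal dimension. The preimage of a regular value is discrete and semialgebraic, hence finite. There are finitely many supports $F$, so a regular pair has finitely many equilibrium allocations.

The conditions of Definition 3.1 are first-order statements over the reals, with the entries of $T$ as parameters. By the Tarski-Seidenberg theorem, the set of nonregular positive pairs is described by signs of finitely many nonzero polynomials over the field generated by those entries. Let $f_T$ be their product. A nonregular pair with $f_T\ne0$ would have a neighborhood of nonregular pairs. So it suffices to show that the nonregular pairs have measure zero.

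Condition 1 holds almost everywhere, and so does condition 2, by Sard's theorem. For condition 3, fix $F$, a regular value $(Y_I,U_F)$, and one of the finitely many $x$ occurring in its preimage.

For $k\notin I$, the equality $(Tq)_k=Y_k$ fixes the free coordinate $Y_k$, so it holds on a null set.

Next, let $U'$ be the vector of entries $u_{ij}$ with $i\in I$ and $(i,j)\notin F$. If there are no such entries, nothing remains to prove. Otherwise fix all the other data. If $x$ is an equilibrium allocation at $U'$, then for every $0<s<1$ the same wages support it at $sU'$, and all the inequalities (O2) for these entries are strict. So the set of $U'$ at which $x$ can be supported, but not with these strict inequalities, meets each ray in at most one point. This semialgebraic set is null.

Fubini's theorem and a union over $F$ finish the proof. ∎

### A.2 Proof of Proposition 3.3

Denote the given strict equilibrium by $(w^\circ,X)$, with associated $p^\circ,\beta^\circ,W^\circ$. Hats refer to this equilibrium. Let $r$ be the number of blocs, and put $\theta^\circ_a=\theta_a(w^\circ)$.

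**Step 1: $Q$ is nonsingular on $L/N$.** Suppose $\delta\in L$ satisfies $Q(\cdot,\delta)=0$. After subtracting an element of $N$, we may assume that the coordinates of $\delta$ sum to zero on each bloc. We show that $\delta=0$.

Consider the following linear system in $\xi\in\mathbb R^F$:
$$\sum_{(i,j)\in F}T_{kj}\xi_{ij}=0\quad(k\in I),\qquad 
\sum_jp^\circ_j\xi_{ij}=W^\circ_i\big(\hat w_i(\delta)-\hat\beta_i(\delta)\big)\quad(i\in I).\tag{5}$$
A linear relation among the left sides is a pair $(\varepsilon,\gamma)$ with $(\varepsilon T)_j=\gamma_ip^\circ_j$ on $F$. This means that $\varepsilon\in L$ and $\gamma=\hat\beta(\varepsilon)$. The corresponding combination of the right sides is $Q(\varepsilon,\delta)=0$. Hence (5) has a solution.

Equation (1) can be written as $w_i(Tq)_i=\sum_j(wT)_jx_{ij}$. By (5), the pair $(\xi,\delta)$ satisfies its linearization at $(X,w^\circ)$. For given $\xi$, the linearized equation has at most one solution with zero bloc sums, since the homogeneous solutions are spanned by the $\omega^a(X)$.

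Write $w^\circ=\sum_a\kappa_a\omega^a(X)$. It follows that $\delta$ is the derivative of $\sum_a\kappa_a\omega^a(x)$ along $\xi$. For $(i,j)\in F$, the logarithmic derivative of $(\omega(x)T)_j$ along $\xi$ is therefore $\hat p_j(\delta)=\hat\beta_i(\delta)$.

Move $x$ along $\xi$, and move each $\beta_i$ at the relative rate $\hat\beta_i(\delta)$. This direction lies in the kernel of the derivative of $\Phi_F$. Regularity gives $\xi=0$, and so $\delta=0$.

**Step 2: the map near $W^\circ$.** The only outcome allocation at a point of $K_X$ is $X$. By Lemma 2.1, every outcome allocation $X'$ at budgets near $K_X$ is near $X$. The classes outside $I$ then remain underemployed and earn nothing. By (I3), we may restrict $\Psi$ to the face $\Delta_I$ supported on $I$. Its relative interior contains $K_X$.

Let $(w,X')$ be an outcome at $W\in\Delta_I$ near $W^\circ$. By strictness, $X'$ has support $F$. Thus $w\in L$, with $\hat\beta_i(w)=\beta_i/\beta^\circ_i$. All classes in $I$ are fully employed, so
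$$\varepsilon Y=\sum_{i,j}(\varepsilon T)_jx'_{ij}=\sum_{i\in I}W_i\frac{\hat\beta_i(\varepsilon)}{\hat\beta_i(w)}\qquad(\varepsilon\in L).\tag{6}$$

Use the coordinates $v_i=W_i/Y_i$, and regard the outer equality in (6) as an equation for $w\in L$. At $v=w=w^\circ$, the derivative of its right side in $w$ is $-H$, which is nonsingular. By the implicit function theorem and the continuity of $\Psi$, the map $\Psi$ agrees locally with a smooth map $v\mapsto w\in L$. Its derivative $D$ at $w^\circ$ satisfies
$$H(\varepsilon,D\delta)=\sum_iW_i^\circ\hat\beta_i(\varepsilon)\hat w_i(\delta).$$
Consequently,
$$H(\varepsilon,\delta-D\delta)=Q(\varepsilon,\delta)\qquad(\varepsilon,\delta\in L).\tag{7}$$

In (6), take $\varepsilon$ to be the restriction of $w$ to a bloc $a$. This gives $\theta_a(w)=\theta_a(v)$, so $\Psi$ locally preserves the income of each bloc.

Let $V=\{\delta\in\mathbb R^I:\theta_a(\delta)=0\text{ for all }a\}$. Then $D$ maps $V$ into $V\cap L$, which is a complement of $N$ in $L$. Since $H$ is positive definite, (7) gives
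$$\operatorname{sign}\det(\mathrm{Id}-D)|_V=\operatorname{sign}\det(\mathrm{Id}-D)|_{V\cap L}=\sigma .$$

Put $\Psi_t=(1-t)\Psi+tW^\circ$, which fixes $W^\circ$. On the quotient of the tangent space of $\Delta_I$ by $V$, the map $D$ induces the identity. The determinant in (I4) for $\Psi_t$ is therefore
$$t^{r-1}\det\big(\mathrm{Id}-(1-t)D\big)\big|_V.$$
Hence $W^\circ$ has index $\sigma$ for $\Psi_t$ when $t>0$ is small.

Moreover, $\mathrm{Id}-(1-t)D$ has a uniformly bounded inverse on $V$ for small $t\ge0$. So there is a neighborhood of $W^\circ$, independent of small $t$, in which $W^\circ$ is the only fixed point of $\Psi_t$ with bloc incomes $\theta^\circ$.

**Step 3: the perturbation has no other fixed point near $K_X$.** Choose a small neighborhood $O$ of $K_X$ in $\Delta_I$ whose closure contains no other fixed point of $\Psi$. By (I2), it remains to show that $W^\circ$ is the only fixed point of $\Psi_t$ in $\overline O$ for small $t>0$.

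Take a sequence $t\downarrow0$ and fixed points $W\in\overline O$ of $\Psi_t$, with outcomes $(w,X')$ and multipliers $\beta$. Then $W$ approaches $K_X$, and $X'\to X$. For $i$ in bloc $a$, define
$$\lambda_a=\theta_a(w)/\theta_a^\circ,\qquad \tilde w_i=w_i/\lambda_a,\qquad\tilde\beta_i=\beta_i/\lambda_a,$$
and let $\tilde p=\tilde wT$.

By (1), every wage vector that supports $X$ is a positive multiple of $w^\circ$ on each bloc. Hence $\tilde w\to w^\circ$. For small $t$, we have $x'_{ij}>0$ on $F$. The paid labor in such a good $j$ comes from the bloc of $i$, so $\tilde p_j=\tilde\beta_iu_{ij}$ on $F$. It follows that $\tilde\beta_i\to\beta_i^\circ$ for $i\in I$. By strictness, for small $t$,
$$\tilde p_j>\tilde\beta_iu_{ij}\qquad(i\in I,\ (i,j)\notin F).$$

The classes in $I$ are fully employed, and the others consume nothing. Using $W_i=(1-t)w_iY_i+tW^\circ_i$, we obtain
$$1=\tilde wY=\sum_{i\in I}\tilde p\cdot x_i'\ \ge\ \sum_{i\in I}\tilde\beta_i\,u_i\cdot x_i'
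=\sum_a\sum_{i\in a}\frac{W_i}{\lambda_a}
=(1-t)+t\sum_a\frac{(\theta^\circ_a)^2}{\theta_a(w)}.$$
Both $\theta^\circ$ and $\theta(w)$ sum to one. By the Cauchy-Schwarz inequality, the last sum is at least one, with equality only if $\theta(w)=\theta^\circ$. So equality holds, and $w=\tilde w\to w^\circ$.

Thus $W$ tends to $W^\circ$ and has bloc incomes $\theta^\circ$. By the end of Step 2, $W=W^\circ$ for all small $t$. The index of $K_X$ is therefore $\sigma$. ∎
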